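\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xh}{\widehat{\mathbf{x}}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
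\newcommand{\gt}{\widetilde{\mathbf{g}}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\phib}{\boldsymbol{\phi}}
\newcommand{\rhob}{\boldsymbol{\rho}}
\newcommand{\omb}{\boldsymbol{\omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\salg}{\sigma_{\rm alg}}
\newcommand{\kb}{\overline{\kappa}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\corr}[2]{\mathrm{corr}(#1;#2)}

\title{Sharp Time--Space Limits for Inference in Dithered Binary Models\\ with Random Access to the Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a unit vector in $\R^n$ from $m\sim\delta n$ binary labels, with isotropic Gaussian features, an arbitrary label function and a Gaussian dither of any positive variance. Algorithms have random access to the data: they choose which sample to read next, may revisit samples, and compute without restriction between reads. We prove that no algorithm with $M=o(n^2)$ bits of memory and $o\big(m\log(n^2/M)/\log\log(n^2/M)\big)$ sample reads exceeds an explicit correlation, determined by a scalar Fisher information. No complexity-theoretic assumption is used. When the label is correlated with the linear measurement, the bound is tight for all but countably many $\delta$: approximate message passing approaches it with $O(m)$ reads and $O(n\log n)$ bits. For some label functions the bound is close to zero, although a non-convex empirical risk minimizer has correlation close to one. In that case neither of the two resource restrictions can be dropped.
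\end{abstract}

\section{Introduction}

\subsection{Motivation}
Taheri, Pedarsani and Thrampoulidis \cite{TPT20} bounded the correlation that convex empirical risk minimization (ERM) can reach in a binary model. Their bound is the smallest solution of an equation $\kappa(\sigma)=1/\delta$, where $\kappa$ is built from the Fisher information of a scalar random variable. They left open whether this equation can have several solutions, and they noted that their candidate for the optimal loss need not be convex.

Convexity is imposed because it makes the estimator cheap to compute. A gradient method reads each sample a few times and stores a few vectors. The underlying question is therefore how accurate \emph{any} method of comparable cost can be. The Bayes risk does not answer it, since the Bayes estimator may be far more expensive. Lower bounds for a given family of algorithms do not answer it either.

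We answer the question in the branching-program model, the standard model for time--space tradeoffs, with one sample as the unit of input. The answer involves the same Fisher information as in \cite{TPT20}. When the resulting equation has several crossings, it is the \emph{largest} one that limits cheap algorithms.

\medskip
\noindent\textbf{Notation.} We write $[m]=\{1,\dots,m\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The density of $\Nn(0,V)$ is $\varphi_V$, and $\KL$ is relative entropy. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

\subsection{Problem statement}
\noindent\textbf{Model.} We observe $m$ independent samples $(\ab_i,y_i)$, where
\begin{equation}\label{eq:model}
y_i=f(\ab_i^T\x_0+\nu\xi_i),\qquad i\in[m],\qquad \|\x_0\|=1 .
\end{equation}
The label function $f$ is measurable, possibly random, and does not depend on $n$. Binary labels are our main interest, but the theorems allow any real values.

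\begin{ass}\label{ass}
The features $\ab_i\sim\Nn(0,\mathbf I_n)$ and the dithers $\xi_i\sim\Nn(0,1)$ are independent, $\nu>0$ is fixed, and $m/n\to\delta\in(0,\infty)$.
\end{ass}

For example, $f=\mathrm{sign}$ and $\nu=1$ give the Probit model. Performance is measured by $\corr{\xh}{\x_0}=\xh^T\x_0/\|\xh\|$.

\medskip
\noindent\textbf{Algorithms.} A \emph{$(T,M)$-algorithm} has a state of $M$ bits and runs for $T$ steps. At each step the state determines an index $i$. The next state is an arbitrary measurable function of the current state and of the exact sample $(\ab_i,y_i)$. The output $\xh\ne0$ is a function of the final state. All these functions may depend on the step, on $n$, on the model, and on a random seed that does not count towards $M$.

Thus only reads and memory are charged. The order of the reads may depend on the data in any way.

\subsection{Contributions and organization}
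All results are under Assumption \ref{ass}.

\smallskip
\noindent$\bullet$ \textbf{Fundamental limit.} Let $\x_0$ be uniform on the sphere. Any algorithm with $M=o(n^2)$ and $T=O(m)$ has correlation at most $(1+\salg^2)^{-1/2}+o(1)$, for an explicit $\salg$. The bound extends to slightly superlinear $T$: if $M\le n^{2-c}$, it holds for $T=o(m\log n/\log\log n)$. See Section \ref{sec:main}.

\smallskip
\noindent$\bullet$ \textbf{Optimal performance.} If the label is correlated with $\ab_i^T\x_0$, the known performance of approximate message passing (AMP) matches the bound for all but countably many $\delta$. See Section \ref{sec:opt}.

\smallskip
\noindent$\bullet$ \textbf{Statistical--computational gaps.} For a periodic label function, the limit is close to $0$ while non-convex ERM has correlation close to $1$. See Section \ref{sec:cases}.

\smallskip
The proof of the lower bound is in the appendices.

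\subsection{Related work}
\noindent\emph{(a) Optimal performance in binary models.} The bound of \cite{TPT20} was extended to ridge regularization in \cite{TPT21}; see also \cite{AKLZ20}. The Bayes-optimal error was determined in \cite{BKM19}, and it can be strictly smaller than the error of AMP. Sharp asymptotics for some non-convex ERM problems appear in \cite{VDR25}. These works do not prove computational lower bounds.

\smallskip
\noindent\emph{(b) Optimality of AMP in restricted classes.} AMP is optimal among first-order methods with a bounded number of iterations \cite{CMW20,MW22}. In the spiked Wigner model it is optimal among polynomials of bounded degree \cite{MW25} and, under a stability condition, of degree $o(n)$ \cite{FJSW26}. These results restrict the form of the computation. We restrict only its resources.

\smallskip
\noindent\emph{(c) Learning with bounded memory.} Lower bounds are known for algorithms that receive the samples as a stream, in one pass \cite{Raz16,SSV19} or in several passes in a fixed order \cite{LTWY23,DH24}. The closest work is that of Dudeja and Hsu \cite{DH24}, who give order-wise bounds for certain binary models. They reduce to a communication problem in which each party holds a fixed part of the data. That reduction is not available under random access. The use of Fisher information to analyze transcripts is due to Barnes, Han and \"Ozg\"ur \cite{BHO20}.

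\smallskip
\noindent\emph{(d) Time--space tradeoffs.} For problems whose output fits in memory, superlinear time bounds under random access were proved in \cite{BJS01,Ajt05,BSSV03}, building on \cite{BRS93}. These bounds exceed linear time by at most a logarithmic factor, and they concern problems such as element distinctness and quadratic forms. We borrow from these papers the idea of cutting a run into segments and grouping the inputs by the segments that read them. Their next step is to fix most of the input. That step is not available here, because most of the samples already determine a nearly Bayes-optimal estimate. We do not know of an earlier result that locates a statistical threshold in this model.

\section{A sharp time--space bound}\label{sec:main}

\subsection{Definitions}
Let $S,G,\xi$ be independent standard normal variables and let $Y=f(S+\nu\xi)$. Let $p(y|s)$ be the density of $Y$ given $S=s$, relative to the law of $Y$. Because of the dither, it is positive and smooth in $s$. The score $g=\partial_s\log p$ and its derivative $g'=\partial_sg$ satisfy
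\[
g=\nu^{-1}\E[\xi\,|\,Y,S],\qquad g'+g^2=\nu^{-2}\E[\xi^2-1\,|\,Y,S].
\]
By Jensen's inequality, there is a constant $C$ such that for every $s$,
\begin{equation}\label{eq:tails}
\E[g\,|\,S=s]=0,\qquad \E\big[e^{(g^2+|g'|)/C}\,\big|\,S=s\big]\le2 .
\end{equation}

For $q\in[0,1)$ let $\Omega_q=qS+\sqrt{q(1-q)}\,G$. Then $\Omega_q\sim\Nn(0,q)$, and $S\sim\Nn(\omega,1-q)$ given $\Omega_q=\omega$. The density of $Y$ given $\Omega_q=\omega$ is $p_q(y|\omega)=\int p(y|s)\varphi_{1-q}(s-\omega)\,ds$. Define the Fisher information
\begin{equation}\label{eq:J}
J(q):=\E\big[(\partial_\omega\log p_q(Y|\Omega_q))^2\big]=\E\big[\E[g(Y,S)\,|\,Y,\Omega_q]^2\big].
\end{equation}
The second expression shows that $J$ is nondecreasing and at most $\nu^{-2}$. Integration by parts gives
\begin{equation}\label{eq:mmse}
\E\,\mathrm{Var}(S\,|\,Y,\Omega_q)=(1-q)-(1-q)^2J(q).
\end{equation}
Hence $J$ is continuous, by continuity of the mean-square error in a Gaussian channel \cite{GWSV11}. Finally, let
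\begin{equation}\label{eq:salg}
\kb(\sigma):=\sigma^2J\Big(\frac1{1+\sigma^2}\Big),\qquad
\salg:=\sup\Big\{\sigma>0:\ \kb(\sigma)<\frac1\delta\Big\}\in(0,\infty].
\end{equation}

\subsection{Fundamental limitation}
\begin{thm}[Time--space limit]\label{thm:main}
Let Assumption \ref{ass} hold and let $\x_0$ be uniform on the unit sphere. Let $\xh$ be the output of a $(T,M)$-algorithm, where
\begin{equation}\label{eq:budget}
\Lambda:=\frac{n^2}{M}\to\infty,\qquad T=o\Big(m\,\frac{\log\Lambda}{\log\log\Lambda}\Big).
\end{equation}
Then, for every $\eps>0$,
\[
\lim_{n\to\infty}\Pro\bigg(|\corr{\xh}{\x_0}|\ge\frac1{\sqrt{1+\salg^2}}+\eps\bigg)=0 .
\]
\end{thm}

Condition \eqref{eq:budget} holds whenever $T=O(m)$ and $M=o(n^2)$. Since the bound holds on average over $\x_0$, it also holds for the worst $\x_0$.

\begin{remark}[Relation to the bound for convex ERM]
Suppose that the labels are binary and that $f(-w)$ has the law of $-f(w)$. As in \cite{TPT20}, let $\Ic(W_\sigma)$ be the Fisher information of $W_\sigma=\sigma G+SY$. With $q=1/(1+\sigma^2)$, the density of $W_\sigma$ is $\varphi_{1/q}(w)p_q(1|qw)$. Thus $\Ic(W_\sigma)=q+q^2J(q)$, and
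\[
\kb(\sigma)=\sigma^2(1+\sigma^2)\big((1+\sigma^2)\Ic(W_\sigma)-1\big),\qquad
\frac1{\kappa(\sigma)}=\frac1{\kb(\sigma)}+\frac{\sigma^2}{1+\sigma^2},
\]
where $\kappa$ is the function of \cite[Theorem 3.1]{TPT20} for unregularized convex ERM.
\end{remark}

\begin{remark}[Scope]
Within the budget \eqref{eq:budget}, the theorem covers stochastic gradient methods on any loss, with reshuffling, importance sampling or selection of hard examples. It also covers variance reduction, limited-memory quasi-Newton methods, and exhaustive search on a stored subset of the data. Looking at any part of a sample counts as a read, so scanning one feature across all samples costs $m$ reads.
\end{remark}

\begin{remark}[Idea of the proof]
We cut the run into short segments. For each segment we record the indices read and the final state. Two segments that read a common sample can use it as a secret key. The record can therefore be useless on its own and informative once a few samples are added to it. For this reason we bound the information in the record together with the samples of any few segments, which we call a \emph{view}.

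Consider the samples read by exactly a given set of segments. They interact with the rest of the data only through the corresponding view. If no view allows squared correlation above $q$, we show that the scores of these groups can be replaced by vectors with mean square at most $J(q)$ per sample. The replacements are nearly orthogonal, although the groups are dependent. This bounds the Fisher information of every view, and the views do not have to grow. When $\delta J(q)<q/(1-q)$, Stam's inequality then closes an induction along the record.
\end{remark}

\section{On optimal performance}\label{sec:opt}
The matching algorithm and its analysis are known \cite{Ran11,BM11,JM13}. We check its cost and its limit.

\begin{thm}[Tightness]\label{thm:amp}
Let Assumption \ref{ass} hold and suppose that $\E[S|Y]$ is not almost surely zero; for $\pm1$ labels this means $\E[SY]\neq0$. For all but countably many $\delta$ and every $\eps>0$, there is an algorithm with $T=O(m)$ and $M=O(n\log n)$ such that, for every unit vector $\x_0$,
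\[
\lim_{n\to\infty}\Pro\big(\corr{\xh}{\x_0}\ge(1+\salg^2)^{-1/2}-\eps\big)=1 .
\]
\end{thm}

\begin{proof}
After an injective relabeling we may assume that the labels are bounded. Let $\A$ have rows $\ab_i^T$. Take bounded Lipschitz functions $\psi_k$, applied entrywise. Start from $\x^0=0$ and $\psi_{-1}=0$, and iterate
\[
\omb^k=\A\x^k-\psi_{k-1}(\y,\omb^{k-1}),\qquad \x^{k+1}=\tfrac1n\A^T\psi_k(\y,\omb^k)-d_k\x^k .
\]
Here $\mu_0=\alpha_0=0$, and with $\psi_k$ evaluated at $(Y,\mu_kS+\alpha_kG)$,
\[
d_k=\delta\,\E[\partial_\omega\psi_k],\qquad \mu_{k+1}=\delta\,\E[S\psi_k]-d_k\mu_k=\delta\,\E[g(Y,S)\psi_k],\qquad \alpha_{k+1}^2=\delta\,\E[\psi_k^2].
\]
We apply state evolution \cite{BM11,JM13} to the restriction of $\A$ to $\x_0^\perp$, which is independent of $(\A\x_0,\y)$. It gives $\x_0^T\x^k\to\mu_k$ and $\|\x^k\|^2\to\mu_k^2+\alpha_k^2$ in probability, for each fixed $k$.

Choose $\psi_k$ close in $L^2$ to $\E[g\,|\,Y,\mu_kS+\alpha_kG]$. By \eqref{eq:J}, $\mu_k^2/\alpha_k^2$ is then as close as desired to $\gamma_k$, where $\gamma_0=0$, $\gamma_{k+1}=\delta F(\gamma_k)$ and $F(\gamma)=J(\gamma/(1+\gamma))$. The sequence $\gamma_k$ increases to the smallest fixed point $\gamma_-(\delta)$. This is at most
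\[
\gamma_+(\delta):=\inf\{\gamma>0:\delta F(\gamma)<\gamma\}=\salg^{-2}.
\]
By \eqref{eq:mmse}, $F\ge F(0)=\E[\E[S|Y]^2]>0$. So if $\delta'>\delta$, then $\delta'F(\gamma)>\gamma$ on $[0,\gamma_+(\delta)]$, and $\gamma_-(\delta')>\gamma_+(\delta)$. The intervals $[\gamma_-(\delta),\gamma_+(\delta)]$ are thus disjoint, and all but countably many are points.

Each iteration reads every sample once and stores $O(n)$ numbers. With high probability each iteration is Lipschitz with a constant polynomial in $n$, so $O(\log n)$ bits per number suffice.
\end{proof}

\section{Special cases}\label{sec:cases}

\subsection{Labels with no linear component}
\begin{cor}
In the setting of Theorem \ref{thm:main}, suppose that $\E[S|Y]=0$ and $\delta\,\E\big[\E[S^2-1|Y]^2\big]<1$. Then $\corr{\xh}{\x_0}\to0$ in probability.
\end{cor}
\begin{proof}
As $q\to0$, the left side of \eqref{eq:mmse} equals $1-q\,\E[\mathrm{Var}(S|Y)^2]+o(q)$ \cite{GWSV11}. Hence $J(q)=q\,\E[\E[S^2-1|Y]^2]+o(q)$, and $\salg=\infty$.
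\end{proof}
The threshold here is the one for spectral methods \cite{MM19}.

\subsection{Periodic labels}
Periodic models are a standard source of conditional hardness results \cite{SZB21}. Within the budget \eqref{eq:budget} the gap is unconditional.

\begin{cor}
Let $\beta$ be a sufficiently large constant. Let $f(w)=1$ with probability $(1+\sin\beta w)/2$, and $f(w)=-1$ otherwise. Let Assumption \ref{ass} hold with $\nu=1/\beta$ and $\beta^3\le\delta\le e^{\beta^2/4}$, and let $\x_0$ be uniform. Each of the following holds with probability tending to one.
\begin{enumerate}
\item[(a)] Any algorithm satisfying \eqref{eq:budget} has $|\corr{\xh}{\x_0}|\le e^{-\beta^2/16}$.
\item[(b)] The minimizer over the unit sphere of $\frac1m\sum_i\ell(y_i\ab_i^T\x)$, with $\ell(t)=-\sin\beta t$, has correlation at least $1-\beta^{-2}$. So does an algorithm with $T=m$ and $M=O(n^2)$, and so does one with $T=e^{O(n)}$ and $M=O(n)$.
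\end{enumerate}
\end{cor}
\begin{proof}
We have $\E[Y|\Omega_q]=a\sin\beta\Omega_q$ with $a^2=e^{-1-\beta^2(1-q)}$. Therefore
\[
J(q)=\E\,\frac{a^2\beta^2\cos^2\beta\Omega_q}{1-a^2\sin^2\beta\Omega_q}\le\beta^2e^{-\beta^2(1-q)} .
\]
At $q=e^{-\beta^2/8}$ this gives $\delta J(q)<q$, and (a) follows.

At a unit vector with correlation $\varrho$, the expected risk is $-\frac12e^{-1/2}\big(e^{-\beta^2(1-\varrho)}-e^{-\beta^2(1+\varrho)}\big)$. By symmetrization, contraction and bounded differences, the empirical risk is uniformly within $5\beta/\sqrt\delta\le5\beta^{-1/2}$ of it. So every point whose empirical risk is within a small absolute constant of the minimum has $\varrho\ge1-\beta^{-2}$.

Such a point can be found by enumerating a $(c/\beta)$-net of the sphere, with one pass per point. It can also be found after storing the labels and the features rounded to multiples of $c/\beta$. Indeed, the rounding errors are independent and centered, so their matrix has norm at most $Cc\sqrt m/\beta$.
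\end{proof}

\section{Conclusion}
For dithered models with Gaussian features, under the conditions of Theorem \ref{thm:amp}, AMP is optimal among all algorithms with linearly many sample reads and subquadratic memory. Choosing the order of the reads adaptively does not raise the limit. Three extensions remain open: removing the dither, allowing structured signals such as sparse ones, and charging for each entry read instead of each sample.

\begin{thebibliography}{99}\small
\bibitem{Ajt05} M. Ajtai. A non-linear time lower bound for Boolean branching programs. \emph{Theory Comput.} 1, 2005.
\bibitem{AKLZ20} B. Aubin, F. Krzakala, Y. M. Lu, L. Zdeborov\'a. Generalization error in high-dimensional perceptrons: approaching Bayes error with convex optimization. arXiv:2006.06560.
\bibitem{BKM19} J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS} 116, 2019.
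\bibitem{BHO20} L. P. Barnes, Y. Han, A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR} 21, 2020.
\bibitem{BM11} M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inf. Theory} 57, 2011.
\bibitem{BJS01} P. Beame, T. S. Jayram, M. Saks. Time--space tradeoffs for branching programs. \emph{J. Comput. Syst. Sci.} 63, 2001.
\bibitem{BSSV03} P. Beame, M. Saks, X. Sun, E. Vee. Time--space trade-off lower bounds for randomized computation of decision problems. \emph{J. ACM} 50, 2003.
\bibitem{BRS93} A. Borodin, A. Razborov, R. Smolensky. On lower bounds for read-$k$-times branching programs. \emph{Comput. Complexity} 3, 1993.
\bibitem{CMW20} M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. \emph{COLT}, 2020.
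\bibitem{DH24} R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
\bibitem{EM22} A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inf. Theory} 68, 2022.
\bibitem{Eld20} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Relat. Fields} 176, 2020.
\bibitem{FJSW26} D. Fu, C. Jones, Y. Sohn, A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.
\bibitem{GWSV11} D. Guo, Y. Wu, S. Shamai, S. Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inf. Theory} 57, 2011.
\bibitem{JM13} A. Javanmard, A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. \emph{Inf. Inference} 2, 2013.
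\bibitem{LTWY23} X. Lyu, A. Tal, H. Wu, J. Yang. Tight time-space lower bounds for constant-pass learning. \emph{FOCS}, 2023.
\bibitem{MM19} M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. \emph{Found. Comput. Math.} 19, 2019.
\bibitem{MW25} A. Montanari, A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. \emph{Probab. Theory Relat. Fields}, 2025.
\bibitem{MW22} A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.
\bibitem{Ran11} S. Rangan. Generalized approximate message passing for estimation with random linear mixing. \emph{ISIT}, 2011.
\bibitem{Raz16} R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. \emph{FOCS}, 2016.
\bibitem{RV13} M. Rudelson, R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
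\bibitem{SSV19} V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. arXiv:1904.08544.
\bibitem{SZB21} M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.
\bibitem{Sta59} A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inf. Control} 2, 1959.
\bibitem{TPT20} H. Taheri, R. Pedarsani, C. Thrampoulidis. Sharp asymptotics and optimal performance for inference in binary models. arXiv:2002.07284.
\bibitem{TPT21} H. Taheri, R. Pedarsani, C. Thrampoulidis. Fundamental limits of ridge-regularized empirical risk minimization in high dimensions. arXiv:2006.08917.
\bibitem{VDR25} M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003.
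\end{thebibliography}

\appendix
\section*{Appendix}

\section{Preliminaries}

\subsection{Reductions}
Fix $q\in(0,1)$ such that
\begin{equation}\label{eq:q}
\delta J(q)<\frac q{1-q},\qquad\text{and put}\qquad I_0:=-\tfrac12\log(1-q).
\end{equation}
By \eqref{eq:salg}, it suffices to prove that $\Pro(\corr{\xh}{\x_0}^2\ge q')\to0$ for every $q'>q$. By fixing the best seed, we may assume that the algorithm is deterministic. We may also enlarge $M$ so that $M\ge n^{3/2}$, since this changes $\log\Lambda$ by a bounded factor.

\medskip
\noindent\textbf{Moving part of the dither to the features.} Take $\eta>0$ so small that $\nu_0^2:=(1-\eta^2)\nu^2-\eta^2>0$, and let $f_0(w)=f(w/\sqrt{1-\eta^2})$. For a signal $\x$, generate the data from independent $\bb_i,\z_i\sim\Nn(0,\mathbf I_n)$ by
\[
\ab_i=\sqrt{1-\eta^2}\,\bb_i+\eta\z_i,\qquad y_i=f_0(\bb_i^T\x+\nu_0\xi_i).
\]
When $\x=\x_0$, the pairs $(\ab_i,y_i)$ have the law \eqref{eq:model}. By the first expression in \eqref{eq:J}, the Fisher information of the model $(f_0,\nu_0)$ at $q$ is $J(q/(1-\eta^2))/(1-\eta^2)$. It therefore satisfies \eqref{eq:q} for small $\eta$. We fix such an $\eta$. \emph{From now on $p$, $g$, $J$ and $(S,Y)$ refer to $(f_0,\nu_0)$.}

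\medskip
\noindent\textbf{A Gaussian prior.} We take $\x=R\x_0\sim\pi:=\Nn(0,\mathbf I_n/n)$, with $R=\|\x\|$ independent of $\x_0$. By \eqref{eq:tails}, the squared Hellinger distance between the laws of one sample under $\x$ and under $\x_0$ is at most $C(R-1)^2$. On the event $|R-1|\le\eps/\sqrt n$, the laws of the whole data set are thus within $C\eps$ in total variation. This event has probability bounded away from zero. Since $\eps$ is arbitrary, it suffices to prove the theorem for $\x\sim\pi$.

We write $\Pro$ for the joint law of $\x$ and the samples $D_i=(\bb_i,\z_i,y_i)$. For $N\subset[m]$ let $D_N=(D_i)_{i\in N}$. Let $\B$ have rows $\bb_i^T$, and put $\s=\B\x$, $g_i=g(y_i,s_i)$ and $g_i'=g'(y_i,s_i)$.

\subsection{Transcripts and views}
By \eqref{eq:budget} there are integers $h\to\infty$ with $T=o(mh)$ and $h\log h=o(\log\Lambda)$. Set
\[
r=h^{10},\qquad \Lc=\{L\subset[r]:|L|\le h\},\qquad K=|\Lc|,\qquad d=mh^{-8},\qquad u=n\Lambda^{-1/2}.
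\]
Then $\log K=O(h\log h)$, and $h,r,K$ are all $\Lambda^{o(1)}$.

Cut the run into $r$ consecutive segments of at most $\lceil T/r\rceil$ steps. The \emph{record} of a segment lists the indices that it reads, in order, and then its final state. It has a fixed length of at most $2M$ bits. Cut each record into chunks of $\lfloor n/h\rfloor$ bits, the last one possibly shorter. Let $\tau_t$ consist of the first $t$ chunks of the whole run. Here $0\le t\le t_*$, where $t_*\le n\Lambda^{-1+o(1)}$. The output is a function of $\tau_{t_*}$.

Split $[m]$ into $r$ fixed blocks of nearly equal size. For a value $\tau$ of $\tau_t$, let $N_l(\tau)$ be the union of the $l$-th block and the indices listed in $\tau$ for segment $l$. The blocks only ensure that these sets cover $[m]$. For $L\in\Lc$ put $N_L=\bigcup_{l\in L}N_l$. For large $n$ we have $|N_l|\le mh/r$, and so $|N_L|\le d$.

To check that $\tau_t=\tau$, run each segment from the state recorded before it, and stop at the first disagreement with $\tau$ or when $\tau$ ends. Only listed samples are read. Hence
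\begin{equation}\label{eq:factor}
\mathbf 1\{\tau_t=\tau\}=\prod_{l=1}^r\chi_l\big(\tau;(\ab_i,y_i)_{i\in N_l(\tau)}\big),\qquad \chi_l\in\{0,1\}.
\end{equation}

For $L\in\Lc$, define the \emph{view} $O_{t,L}=(\tau_t,D_{N_L(\tau_t)})$ and its information density
\[
\imath_{t,L}=\log\frac{d\Pro(\,\cdot\,|O_{t,L})}{d\pi}(\x).
\]
If $\mathcal A\subset\R^n$ is determined by $O_{t,L}$ and always has $\pi(\mathcal A)\le a$, then
\begin{equation}\label{eq:list}
\Pro(\x\in\mathcal A,\ \imath_{t,L}<nI_0)\le e^{nI_0}a=(1-q)^{-n/2}a .
\end{equation}

\subsection{Typical data}
We shall work under laws $\Q$ with $d\Q/d\Pro\le e^{2u}=e^{o(n)}$. Call an event \emph{negligible} if its $\Pro$-probability is at most $e^{-cn}$. By the Cauchy--Schwarz inequality, such an event contributes $o(1)$ to $\E_\Q|X|$ whenever $\E_\Pro X^2$ is polynomial in $n$. For instance, the events $\|\x\|>2$, $\|\B\|>C\sqrt n$ and $\|\g\|>C\sqrt n$ are negligible.

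A \emph{mask} is a matrix $H_{ij}=\mathbf 1\{L_i\cap L_j\ne\emptyset\}$, with $L_1,\dots,L_m\in\Lc$, whose row sums are at most $d$.

\begin{lem}\label{lem:typ}
Let $d\Q/d\Pro\le e^{2u}$.
\begin{enumerate}
\item[(a)] In $L^1(\Q)$ we have $\|\x\|^2=1+o(1)$, $\s^T\g=o(n)$ and $\|\B^T\g\|^2=n\|\g\|^2+o(n^2)$.
\item[(b)] Suppose that $\|\x\|\le2$ under $\Q$, and let $i$ be uniform on $[m]$. Then $(s_i,y_i)\to(S,Y)$ in total variation, and $s_i^2+g_i^2+|g_i'|$ is uniformly integrable.
\item[(c)] Let $\Theta$ be the largest average of $g_i^2+|g_i'|$ over a set of at least $m/(hK)$ indices. Then $\E_\Q\Theta^2\le Ch^4$.
\item[(d)] Outside a negligible event, for all masks $H$ and all $\w\in[-h,h]^m$,
\[
\Big|\sum_{i,j}H_{ij}w_iw_j\bb_i^T\bb_j-n\sum_iH_{ii}w_i^2\Big|\le n^2/h .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Given $\x$, the variables $s_ig_i$ are independent, centered and subexponential under $\Pro$. Given $(\x,\s,\y)$, the variable $\|\B^T\g\|^2$ has the law of $(\s^T\g)^2/\|\x\|^2+\|\g\|^2\chi^2_{n-1}$. So deviations of size $\eps$, $\eps n$ and $\eps n^2$ in the three claims are negligible.

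(b) Under $\Pro$ the samples are independent given $\x$. Hence
\[
\frac1m\sum_i\E_\Q\,\KL(\Q_{D_i|\x}\|\Pro_{D_i|\x})\le \frac{2u}m\to0 .
\]
Pinsker's inequality and (a) give the first claim. For the second, use \eqref{eq:tails} and the inequality $\E_{\mu}X\le\KL(\mu\|\mu')+\log\E_{\mu'}e^X$, with $X$ a small multiple of the tail of $s_i^2+g_i^2+|g_i'|$.

(c) By \eqref{eq:tails}, some set of size $k$ has average at least $a$ with $\Pro$-probability at most $(2em/k)^ke^{-ak/C}$. Since $\log(hK)=o(h^2)$, we get $\Pro(\Theta\ge a)\le2e^{-cam/(hK)}$ for $a\ge h^2$. Now use $u=o(m/(hK))$.

(d) By bilinearity it suffices to bound $|\sum_{i,j}H_{ij}\epsilon_i\epsilon_j'(\bb_i^T\bb_j-n\mathbf 1_{i=j})|$ by $a=n^2/h^3$ for all sign vectors $\epsilon,\epsilon'$. This is a centered quadratic form in the entries of $\B$. Its matrix has operator norm at most $d$ and squared Frobenius norm at most $nmd$. By the Hanson--Wright inequality \cite{RV13}, it exceeds $a$ with probability at most
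\[
2\exp\big(-c\min\{a^2/(nmd),\,a/d\}\big)\le2e^{-cnh^2}.
\]
There are at most $(4K)^m=e^{O(nh\log h)}$ choices of $(H,\epsilon,\epsilon')$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
The main step is the following bound on the Fisher information of a view. It is proved in Appendix \ref{sec:prop}. In it, $t$, $L_0$ and $\Q$ may depend on $n$, and $n$ may run along a subsequence.

\begin{propo}\label{prop:score}
Let $L_0\in\Lc$ and $O=O_{t,L_0}$. Let $d\Q/d\Pro$ be a function of $(O,\x)$ bounded by $e^u$. If $t\ge1$, suppose that
\begin{equation}\label{eq:hyp}
\Q\Big(\max_{L\in\Lc}\imath_{t-1,L}\ge nI_0\Big)\to0 .
\end{equation}
Then $\vb:=\E[\B^T\g\,|\,O,\x]$, which is the same under $\Pro$ and $\Q$, satisfies
\[
\E_\Q\|\vb\|^2\le n^2\big(\delta J(q)+o(1)\big).
\]
\end{propo}

Let $P_t=\max_{L\in\Lc}\Pro(\imath_{t,L}\ge nI_0)$ and $P_{-1}=0$. We claim that for all large $n$,
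\begin{equation}\label{eq:rec}
P_t\le\max\{e^{-u},\,hKP_{t-1}\},\qquad 0\le t\le t_* .
\end{equation}
Suppose that this fails along a subsequence. Choose $t$ at which it fails and $L_0$ attaining $P_t$. Write $O=O_{t,L_0}$ and $\imath=\imath_{t,L_0}$, and define
\[
\zeta=\exp\big(-(nI_0-\imath)_+/h\big),\qquad d\Q=\zeta\,d\Pro/\E_\Pro\zeta .
\]
Since $\zeta\le1$ and $\E_\Pro\zeta\ge P_t$, we have $d\Q/d\Pro\le1/P_t\le e^u$. The probability in \eqref{eq:hyp} is at most $KP_{t-1}/P_t\le1/h$. So Proposition \ref{prop:score} applies.

The law of $\x$ given $O$ under $\Q$ has density $e^{\imath}\zeta/\E_\Pro[\zeta|O]$ relative to $\pi$. We have $\imath\ge nI_0+h\log\zeta$, and Jensen's inequality gives $\E_\Q\log(1/\zeta)\le\log(1/\E_\Pro\zeta)\le u$. Therefore
\begin{equation}\label{eq:low}
\E_\Q\,\KL(\Q_{\x|O}\|\pi)\ge\E_\Q[\imath+\log\zeta]\ge nI_0-(h+1)u=nI_0-o(n).
\end{equation}

Stam's inequality \cite{Sta59} states that a density $\mu$ on $\R^n$ has differential entropy at least $\frac n2\log(2\pi en/\Ic(\mu))$, where $\Ic(\mu)=\E_\mu\|\nabla\log\mu\|^2$. In terms of our prior, it reads
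\begin{equation}\label{eq:stam}
\KL(\mu\|\pi)\le\frac n2\log\frac{\Ic(\mu)}{n^2}+\frac n2\big(\E_\mu\|\x\|^2-1\big).
\end{equation}
Under $\Pro$, the law of $O$ given $\x$ depends on $\x$ only through $\prod_ip(y_i|\bb_i^T\x)$. Differentiating under the integral, which is valid in the weak sense, gives $\nabla_\x\imath=\vb$. So the score of $\Q_{\x|O}$ is $-n\x+a\vb$, with $1\le a\le1+1/h$. Also $\E_\Q|\x^T\vb|\le\E_\Q|\s^T\g|=o(n)$. By Lemma \ref{lem:typ}(a) and Proposition \ref{prop:score},
\[
\E_\Q\,\Ic(\Q_{\x|O})\le n^2\big(1+\delta J(q)+o(1)\big).
\]
Averaging \eqref{eq:stam} by Jensen's inequality and comparing with \eqref{eq:low}, we get $1/(1-q)\le1+\delta J(q)$. This contradicts \eqref{eq:q} and proves \eqref{eq:rec}.

Iterating \eqref{eq:rec} gives
\[
P_{t_*}\le e^{-u}(hK)^{t_*}\le\exp\big(-n\Lambda^{-1/2}+n\Lambda^{-1+o(1)}\big)\to0 .
\]
For a fixed $\xh$, the set $\{\x:(\xh^T\x)^2\ge q'\|\xh\|^2\|\x\|^2\}$ has $\pi$-measure $(1-q')^{n/2+o(n)}$. By \eqref{eq:list} with $L=\emptyset$,
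\[
\Pro\big(\corr{\xh}{\x_0}^2\ge q'\big)\le P_{t_*}+(1-q)^{-n/2}(1-q')^{n/2+o(n)}\to0 .\qquad\qed
\]

\section{Proof of Proposition \ref{prop:score}}\label{sec:prop}
Expectations are under $\Q$ unless stated otherwise. The event $\|\x\|>2$ is negligible, so we may condition $\Q$ on $\|\x\|\le2$. Its density is still a function of $(O,\x)$, now bounded by $e^{2u}$.

If $t=0$, then $\vb=\sum_{i\in N_{L_0}}g_i\bb_i$. As $|N_{L_0}|=o(m)$, Lemma \ref{lem:typ}(b) gives $\E\|\vb\|^2=o(n^2)$. From now on $t\ge1$ and $\tau=\tau_t$.

\subsection{Atoms}
The \emph{pattern} of an index $i$ is the nonempty set $\{l:i\in N_l(\tau)\}$. The \emph{atom} $A_L$ is the set of indices with pattern $L$, and $k_L=|A_L|$. Call $L$, and the indices in $A_L$, \emph{good} if
\begin{itemize}
\item $|L|\le h$ and $k_L\ge m/(hK)$;
\item $L$ is disjoint from $L_0$ and does not contain the segment of the $t$-th chunk.
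\end{itemize}
The number of other indices is at most $(m+T)/h+m/h+2d=o(m)$. All sums over $L$ below run over good patterns. For good $L$ we have $A_L\subset N_L$ and $N_L(\tau_t)=N_L(\tau_{t-1})$. Moreover,
\begin{equation}\label{eq:disj}
A_L\cap N_{L'}=\emptyset\quad\text{whenever}\quad L\cap L'=\emptyset .
\end{equation}
A subscript $L$ on $\B$ or on a vector in $\R^m$ selects the rows in $A_L$.

Let $\mathcal G_L$ be the $\sigma$-field generated by $(\tau,\x,D_{[m]\setminus A_L})$. By \eqref{eq:disj}, $(O,\x)$ is $\mathcal G_L$-measurable, and so is $d\Q/d\Pro$. In \eqref{eq:factor}, only the factors with $l\in L$ involve $D_{A_L}$. This gives the Markov property:
\begin{equation}\label{eq:markov}
\text{the law of $D_{A_L}$ given $\mathcal G_L$ depends only on $(\tau,\x,D_{N_L\setminus A_L})$.}
\end{equation}

Let $\widetilde g_i$ be $g_i$ clipped to $[-h,h]$ if $i$ is good, and $0$ otherwise. Lemma \ref{lem:typ}(a,b) gives
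\begin{equation}\label{eq:clip}
\E\|\g-\gt\|^2=o(n),\quad \E\|\B^T(\g-\gt)\|^2=o(n^2),\quad \E\|\B^T\gt\|^2=n\E\|\gt\|^2+o(n^2).
\end{equation}
Call a random vector $\w\in[-h,h]^m$ \emph{local} if it vanishes off the good indices and each $\w_L$ is a function of $(\tau,\x,D_{N_L})$.

\subsection{Replacing the score on an atom}
\begin{lem}\label{lem:local}
For each good $L$, let $\phib_L\in\R^n$ be a function of $(\tau,\x,D_{N_L\setminus A_L})$. Suppose that $\E\sum_Lk_L\|\phib_L\|^2\le m$. Then there is a local $\w$ such that
\[
\E\|\w\|^2\le m\big(J(q)+o(1)\big),\qquad \E\sum_L(\gt_L-\w_L)^T\B_L\phib_L\le Ch^2m .
\]
\end{lem}

\begin{proof}
Draw $i$ uniformly from $[m]$, independently of the data, and condition on $i$ being good. Let $L$ be its pattern. Write $\Qb$ and $\Eb$ for the resulting law and expectation. Thus $\Eb[X_i]=(1+o(1))\frac1m\E\sum_{j\text{ good}}X_j$, with a deterministic factor. Below, $o_P(1)$ means convergence to zero in $\Qb$-probability.

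\medskip
\noindent\emph{Step 1: side information.} We use the Gaussian side information of \cite{Eld20,EM22}. Let $X=(\x,\phib_L)\in\R^{2n}$, so that $\Eb\|X\|^2\le C$. Let $W=\sqrt\lambda X+Z$, with $Z$ an independent standard Gaussian vector. Put
\[
\mathcal C=(\tau,i,D_{N_L\setminus A_L}),\qquad \Fc=(\mathcal C,W,\B_L,\y_L),
\]
and write $\langle\cdot\rangle$ for expectation given $\Fc$. We have the standard identity \cite{EM22}
\[
\frac d{d\lambda}\Eb\,\mathrm{tr}\,\mathrm{Cov}(X|\Fc)=-\Eb\|\mathrm{Cov}(X|\Fc)\|_F^2 .
\]
So we can fix $\lambda\in[n/h,2n/h]$ with $\Eb\|\mathrm{Cov}(X|\Fc)\|_F^2\le Ch/n\to0$.

Let $\x^1=\x,\x^2,\dots$ be independent draws of $\x$ given $\Fc$. A superscript $a$ means evaluation at $\x^a$; for instance $s_i^a=\bb_i^T\x^a$. Let $V=1-\|\langle\x\rangle\|^2$. The covariance bound and Lemma \ref{lem:typ}(a) give
\begin{equation}\label{eq:overlap}
\|\x^a\|^2=1+o_P(1),\quad (\x^a)^T\x^{b}=1-V+o_P(1)\ \ (a\ne b),\quad \|\x-\langle\x\rangle\|^2=V+o_P(1).
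\end{equation}

\medskip
\noindent\emph{Step 2: $V\ge1-q-o_P(1)$.} Fix $V'>0$ and $\theta>0$ with $V'e^\theta<1-q$. Write $\langle\x\rangle=F(\mathcal C,W,\B_L,\y_L)$, and consider the event
\[
\mathcal E=\big\{\|\x-F(\mathcal C,W,\B_L,\y_L)\|^2\le V',\ \ \|\x\|^2\ge1-\theta,\ \ \imath_{t-1,L}<nI_0\big\}.
\]
Let $\Qb_0$ be the law obtained by replacing $W$ with $Z$. Then $\KL(\Qb\|\Qb_0)=\frac\lambda2\Eb\|X\|^2=o(n)$.

The value of $F$ depends on $i$ only through $L$. Once $W$, $L$ and the last chunk are fixed, it is therefore a function of $O_{t-1,L}$. The part of a ball of radius $\sqrt{V'}$ on which $\|\x\|^2\ge1-\theta$ has $\pi$-measure at most $(V'e^\theta)^{n/2}$, by bounding the density and the volume. By \eqref{eq:list} and a union bound over $L$ and the last chunk,
\[
\Qb_0(\mathcal E)\le2e^{2u}K2^{n/h}\Big(\frac{V'e^\theta}{1-q}\Big)^{n/2}\le e^{-cn}.
\]
Hence $\Qb(\mathcal E)\le(\KL(\Qb\|\Qb_0)+\log2)/(cn)\to0$. The claim follows from \eqref{eq:hyp} and \eqref{eq:overlap}.

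\medskip
\noindent\emph{Step 3: integration by parts.} Let $\Psi_L$ be the average of $\prod_{l\in L}\chi_l$ over independent standard Gaussian $(\z_j)_{j\in A_L}$. Given $\mathcal C$, it is a function of $(\B_L,\y_L)$. It is a Gaussian convolution in $\B_L$, hence smooth, and it is almost surely positive.

Let $\Gamma_L=\nabla_{\B_L}\log\Psi_L$, with rows $\Gamma_j$. It equals $\sqrt{1-\eta^2}/\eta$ times the mean of a standard Gaussian matrix conditioned on an event of probability $\Psi_L$. Therefore
\[
\|\Gamma_L\|_F^2\le2\eta^{-2}\log(1/\Psi_L).
\]
For each fixed transcript and each fixed $L$, the $\Pro$-probability of obtaining that transcript together with $\Psi_L\le e^{-a}$ is at most $e^{-a}$. There are at most $2^{2rM}$ transcripts. So $\E\max_L\log(1/\Psi_L)\le3rM$, and $\Eb\|\Gamma_i\|^2\le CKrM/m$.

The vector $\Gamma_i$ is $\Fc$-measurable and independent of $Z$, and $W/\sqrt\lambda$ estimates $X$ with error $Z/\sqrt\lambda$. Hence, for $\eb=\x^1-\x^2$ and for $\eb=\phib_L^1-\phib_L^2$,
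\begin{equation}\label{eq:gamma}
\Eb(\eb^T\Gamma_i)^2\le\frac2\lambda\Eb\|\Gamma_i\|^2\le\Lambda^{-1+o(1)} .
\end{equation}

Now integrate out the samples outside $N_L$. By \eqref{eq:factor} and \eqref{eq:disj}, they do not interact with $D_{A_L}$. Thus, given $\mathcal C$, the density of $(W,\B_L,\y_L,\x^1,\dots,\x^k)$ depends on $\B_L$ only through the factor
\[
\Psi_L\,e^{-\|\B_L\|_F^2/2}\,\mathcal Z^{1-k}\prod_{a\le k}\prod_{j\in A_L}p(y_j|\bb_j^T\x^a).
\]
Here $\mathcal Z$ is the normalizing constant of the law of $\x$ given $\Fc$, so that $\nabla_{\bb_i}\log\mathcal Z=\langle g_i\x\rangle$. Neither choice of $\eb$ depends on $\B_L$. For a test function $\Phi$ of $(y_i,s_i^1,\dots,s_i^k,\x^1,\dots,\x^k)$, integration by parts in $\bb_i$ along $\eb$ gives
\begin{equation}\label{eq:ibp}
\Eb[\Phi\,\eb^T\bb_i]=\Eb\Big[\Phi\,\eb^T\Gamma_i+\sum_{a\le k}\Big(\frac{\partial\Phi}{\partial s_i^a}+\Phi g_i^a\Big)\eb^T\x^a-(k-1)\Phi\,g_i^{k+1}\eb^T\x^{k+1}\Big].
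\end{equation}
In both uses below, all terms are integrable by Lemma \ref{lem:typ}(b,c) and \eqref{eq:gamma}.

\medskip
\noindent\emph{Step 4: the conditional law of $s_i$.} We drop the index $i$ from $s_i$ and $g_i$. Let $\Omega=\langle s-Vg\rangle$. For $\psi\in C_c^\infty(\R)$, put
\[
\Delta=\big\langle V\psi'(s)+\psi(s)(Vg-s+\Omega)\big\rangle .
\]
We claim that $\Eb\Delta^2\to0$. Apply \eqref{eq:ibp} with $k=4$, $\eb=\x^1-\x^2$ and $\Phi=\psi(s^1)\,\Xi(\widehat V)$, where $\widehat V=1-(\x^3)^T\x^4$ and
\[
\Xi(v)=v\psi'(s^3)+\big(\psi(s^3)-\psi(s^4)\big)(vg^3-s^3).
\]
The inner products $\eb^T\x^a$ are bounded. By \eqref{eq:overlap} they equal $V,-V,0,0,0$ up to $o_P(1)$, and $\widehat V=V+o_P(1)$. Their coefficients in \eqref{eq:ibp} are uniformly integrable by Lemma \ref{lem:typ}(b). The term with $\Gamma_i$ vanishes in the limit by \eqref{eq:gamma}. We obtain
\[
\Eb\Big[\Xi(V)\Big(V\psi'(s^1)+\psi(s^1)\big(V(g^1-g^2)-(s^1-s^2)\big)\Big)\Big]\to0 .
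\]
Given $\Fc$, the two factors are independent and each has mean $\Delta$. This proves the claim.

\medskip
\noindent\emph{Step 5: $\limsup\Eb\langle g\rangle^2\le J(q)$.} The vectors $(s_i,y_i,V,\Omega,\langle g\rangle)$ are tight. Let $(S,Y,V,\Omega,\overline g)$ be a subsequential limit. By Step 2, $V\ge V_0:=1-q$. The first two coordinates converge in total variation, so the measurable function $g$ passes to the limit. With uniform integrability, Step 4 shows that $\mathcal H=(Y,V,\Omega,\overline g)$ satisfies
\[
\E\big[V\psi'(S)+\psi(S)(Vg(Y,S)-S+\Omega)\,\big|\,\mathcal H\big]=0\quad\text{for all }\psi,\qquad \overline g=\E[g(Y,S)\,|\,\mathcal H].
\]
The first identity is a linear differential equation for the law of $S$ given $\mathcal H$. It forces that law to have density proportional to $p(Y|s)\varphi_V(s-\Omega)$.

Let $a=1/V_0-1/V\ge0$, and observe in addition $R'=aS+\sqrt a\,G$, with $G$ an independent standard normal. Put $\Omega'=V_0(\Omega/V+R')$. Given $(\mathcal H,R')$, the density of $S$ is
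\[
p(Y|s)\,\varphi_{V_0}(s-\Omega')/p_q(Y|\Omega').
\]
Given $Y=y$ alone, it is $p(y|s)\varphi_1(s)$. Let $\mu_y$ be the law of $\Omega'$ given $Y=y$. Averaging the first density and cancelling $p(y|s)>0$, we get
\[
\int\varphi_{V_0}(s-\omega)\,\frac{\mu_y(d\omega)}{p_q(y|\omega)}=\varphi_1(s).
\]
Taking Fourier transforms gives $\mu_y(d\omega)=p_q(y|\omega)\varphi_q(\omega)\,d\omega$. Thus $(S,Y,\Omega')$ has the law of $(S,Y,\Omega_q)$. By Jensen's inequality and \eqref{eq:J},
\[
\E\,\overline g^2\le\E\big[\E[g\,|\,\mathcal H,R']^2\big]=J(q).
\]
The claim follows, since $\langle g\rangle^2$ is uniformly integrable.

\medskip
\noindent\emph{Step 6: construction of $\w$.} For good $i$, let $w_i$ be the average of $\langle\widetilde g_i\rangle$ over $Z$. It is a function of $(\tau,\x,D_{N_L})$, so $\w$ is local. Step 5, \eqref{eq:clip} and Jensen's inequality give the bound on $\E\|\w\|^2$.

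For the second bound, take $\eb=\phib_L^1-\phib_L^2$. Since $\x^1$ and $\x^2$ are exchangeable,
\[
\Eb\big[(\widetilde g_i-w_i)\bb_i^T\phib_L\big]=\Eb\big[(\widetilde g_i^1-\widetilde g_i^2)\bb_i^T\phib_L^1\big]=\Eb\big[\widetilde g_i^1\,\eb^T\bb_i\big].
\]
Apply \eqref{eq:ibp} with $k=2$ and $\Phi=\widetilde g_i^1$. The term with $\Gamma_i$ is at most $h\Lambda^{-1/2+o(1)}\to0$. The other terms are at most
\[
C\,\Eb\Big[\|\eb\|\sum_{a\le3}\big((g_i^a)^2+|(g_i')^a|\big)\Big].
\]
Given $\tau$ and $L$, the index $i$ is uniform on $A_L$, and $\eb$ does not depend on it. So we may replace the sum by its average over $A_L$. By Lemma \ref{lem:typ}(c) and $\Eb\|\eb\|^2\le C$, the result is at most $Ch^2$.
\end{proof}

We now make the choice of $\w$ independent of the test vectors. For local $\w$, define the remainder
\[
\rhob_L(\w)=\E\big[\B_L^T(\gt_L-\w_L)\,\big|\,\mathcal G_L\big].
\]
By \eqref{eq:markov}, it is a function of $(\tau,\x,D_{N_L\setminus A_L})$.

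\begin{lem}\label{lem:dual}
Fix $\eps>0$. For large $n$ there is a local $\w$ with
\[
\E\|\w\|^2\le m(J(q)+\eps),\qquad \E\sum_L\frac{\|\rhob_L(\w)\|^2}{k_L}\le Ch^4m .
\]
\end{lem}
\begin{proof}
Consider the Hilbert space of families $(\rhob_L)$ of functions of $(\tau,\x,D_{N_L\setminus A_L})$, with inner product $(\rhob,\rhob')=\frac1m\E\sum_L\rhob_L^T\rhob_L'/k_L$ and norm $|\cdot|$. The set of $\rhob(\w)$, over local $\w$ with $\E\|\w\|^2\le m(J(q)+\eps)$, is nonempty and convex. Let $\rhob^*$ be the point of least norm in its closure. Then $(\rhob(\w),\rhob^*)\ge|\rhob^*|^2$ for every such $\w$.

If $\rhob^*\ne0$, apply Lemma \ref{lem:local} to $\phib_L=\rhob_L^*/(k_L|\rhob^*|)$. For large $n$, it provides such a $\w$ with $(\rhob(\w),\rhob^*)\le Ch^2|\rhob^*|$. Hence $|\rhob^*|\le Ch^2$.
\end{proof}

\subsection{Summing over overlapping atoms}
Take $\w$ from Lemma \ref{lem:dual}, write $\rhob_L=\rhob_L(\w)$, and set
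\[
\U_L=\B_L^T\w_L+\rhob_L,\qquad \mathbf S_L=\B_L^T\gt_L .
\]
Both vectors are functions of $(\tau,\x,D_{N_L})$, and $\E[\U_L-\mathbf S_L\,|\,\mathcal G_L]=0$. As $(O,\x)$ is $\mathcal G_L$-measurable for every good $L$,
\begin{equation}\label{eq:jensen}
\E\big\|\E[\B^T\gt\,|\,O,\x]\big\|^2\le\E\Big\|\sum_L\U_L\Big\|^2 .
\end{equation}

Write $L\sim L'$ if $L\cap L'\ne\emptyset$, which includes $L=L'$. If $L\not\sim L'$, then $\U_{L'}$ and $\mathbf S_{L'}$ are $\mathcal G_L$-measurable by \eqref{eq:disj}, and likewise with $L$ and $L'$ exchanged. So $\E[\U_L^T\U_{L'}|\tau]=\E[\mathbf S_L^T\mathbf S_{L'}|\tau]$. This gives
\begin{equation}\label{eq:split}
\E\Big\|\sum_L\U_L\Big\|^2=\E\sum_{L\sim L'}\U_L^T\U_{L'}+\Big(\E\|\B^T\gt\|^2-\E\sum_{L\sim L'}\mathbf S_L^T\mathbf S_{L'}\Big).
\end{equation}

For each good $L$, the good atoms $A_{L'}$ with $L'\sim L$ lie in $N_L$, so they contain at most $d$ indices in total. Thus the patterns of the good indices define a mask, with the empty set assigned to the other indices. By Lemma \ref{lem:typ}(d) and \eqref{eq:clip}, the bracket in \eqref{eq:split} is $o(n^2)$. By Lemma \ref{lem:typ}(d) again,
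\[
\E\sum_{L\sim L'}(\B_L^T\w_L)^T(\B_{L'}^T\w_{L'})=n\E\|\w\|^2+o(n^2).
\]

It remains to bound the terms with remainders. We have $\|\sum_{L'\sim L}\B_{L'}^T\w_{L'}\|\le\|\B\|h\sqrt d$ and $(\sum_L\|\rhob_L\|)^2\le m\sum_L\|\rhob_L\|^2/k_L$. By Lemma \ref{lem:dual} and $d=mh^{-8}$,
\[
\E\Big|\sum_{L\sim L'}\rhob_L^T\B_{L'}^T\w_{L'}\Big|\le C\sqrt n\cdot h\sqrt d\cdot h^2m\le\frac{Cn^2}h .
\]
Using $2\|\rhob_L\|\|\rhob_{L'}\|\le k_{L'}\|\rhob_L\|^2/k_L+k_L\|\rhob_{L'}\|^2/k_{L'}$, we also get
\[
\E\sum_{L\sim L'}\|\rhob_L\|\|\rhob_{L'}\|\le d\,\E\sum_L\frac{\|\rhob_L\|^2}{k_L}\le\frac{Cn^2}{h^4}.
\]
So \eqref{eq:split} is at most $nm(J(q)+\eps)+o(n^2)$. By \eqref{eq:jensen} and \eqref{eq:clip}, the same bound holds for $\E\|\vb\|^2$. Since $\eps$ is arbitrary, this proves Proposition \ref{prop:score}. \qed

\end{document}
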